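# Price versus Quantity Competition with the Multinomial Logit and Nested Logit Models: Sharp Profit Bounds and Implications

Claude

*Autonomous unpublished manuscript*

We consider $K\ge2$ firms facing Nested Logit demand, where each firm owns one nest, has constant unit costs, and has one price sensitivity for all of its products. Li and Huh (2011) ranked the monopoly, Cournot and Bertrand prices in this model, and concluded that Bertrand competition loses more profit than Cournot competition. We prove this conclusion for every duopoly and show that it can fail for every $K\ge3$. The Cournot loss is always less than $K-1$ times the Bertrand loss, and no smaller factor is valid. We also determine the exact worst-case ratios of Bertrand to Cournot profit and of monopoly to Cournot profit, in terms of $K$ and the spread of the firms' aggregate price sensitivities. When these sensitivities are equal, the two ratios are $K/(2\sqrt{K-1})$ and $(1+\sqrt K)/2$. In the same case, Cournot profit exceeds Bertrand profit whenever the Bertrand no-purchase share is at least $1/3$, and no smaller threshold works for all $K$.

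Keywords: *Multinomial Logit Model, Nested Logit Model, Bertrand Competition, Cournot Competition, Profit Loss, Price of Anarchy*

## 1 Introduction and Literature Review

When substitutable products are managed by separate firms or business units, total profit falls short of what joint pricing would earn. The shortfall depends on whether the managers choose prices or quantities. In this paper, we determine how far apart the resulting profits can be under logit demand.

**Monopoly and Oligopoly under the Logit Models.** Li and Huh (2011) study the Nested Logit model, which contains the standard Multinomial Logit (MNL) model, and assign each nest to one firm. They characterize the monopoly solution, the quantity-competition (Cournot) equilibrium and the price-competition (Bertrand) equilibrium. Extending an MNL result of Farahat and Perakis (2008), they prove that prices decrease in this order.

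Their concluding section carries the ranking over to profits: it states that decentralization is more costly under price competition. This statement is not among their theorems, and it is supported by a two-product numerical study. We ask how much of the price ranking does extend to profits.

The same equilibrium formulas underlie the work of Zheng and Srikant (2019) on which sellers a platform should display. Nocke and Schutz (2018) analyze multiproduct price competition for a wider class of demand systems. We are not aware of earlier tight worst-case comparisons of the three profits under logit demand.

**Profit Comparisons under Other Demand Models.** Much more is known for linear demand. Singh and Vives (1984) show that duopolists selling substitutes prefer quantity competition. Häckner (2000) finds that high-quality firms may prefer price competition when there are more than two firms. Zanchettin (2006) obtains reversals of both individual and total profit in a duopoly by admitting stronger asymmetry. The idea that a dominant firm can reverse the ranking comes from these papers.

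The closest work to ours is Farahat and Perakis (2011). In their affine model with common own-price and cross-price sensitivities, total Cournot profit is at least total Bertrand profit when there are fewer than 28 firms. We find that under logit demand three firms suffice for a reversal.

Bounds relative to centralized profit are given for affine demand by Farahat and Perakis (2009) under price competition and by Kluberg and Perakis (2012) under quantity competition. Chen et al. (2026) extend the former bound to asymmetric interactions and to concave demand under a diagonal dominance condition. Logit demand is neither affine nor concave in prices.

**Our Results.** Let $\Gamma^*$, $\Gamma^C$ and $\Gamma^B$ be the monopoly, Cournot and Bertrand total profits in the model of Li and Huh (2011). Let $\kappa\ge1$ be the ratio of the largest to the smallest aggregate price sensitivity, as defined in Section 2. For every $K\ge2$ and $\kappa\ge1$, Theorems 1–4 establish the following suprema over all markets.

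| Ratio | Supremum | Value at $\kappa=1$ |
|---|---|---|
| $(\Gamma^*-\Gamma^C)/(\Gamma^*-\Gamma^B)$ | $K-1$ | $K-1$ |
| $\Gamma^B/\Gamma^C$ | the root $\gamma\ge1$ of $(\gamma-1)(1+\gamma/\kappa)=\frac{(K-2)^2}{4(K-1)}$ | $\frac{K}{2\sqrt{K-1}}$ |
| $\Gamma^B_k/\Gamma^C_k$ (one firm) | $\frac{K^2}{4(K-1)}$ | $\frac{K^2}{4(K-1)}$ |
| $\Gamma^*/\Gamma^C$ | $\frac{1+\sqrt{1+\kappa(K-1)}}{2}$ | $\frac{1+\sqrt K}{2}$ |

All four suprema are approached by standard MNL markets with one distinguished firm and $K-1$ identical rivals. For large $K$, price competition can retain almost all of the monopoly profit in a market where quantity competition loses almost all of it (Corollary 2).

The fraction $2/(1+\sqrt K)$ also appears in Acemoglu et al. (2009), as the worst-case surplus efficiency of the best equilibrium of a capacity-then-price game. Their model and objective differ from ours.

Our extremal markets have very high qualities. We therefore also give a condition on market shares that rules out a reversal of total profits, with the best constant that is independent of $K$ (Theorem 5).

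Section 2 proves the bounds and their tightness. Section 3 applies them to decentralized firms and presents the market share condition, and Section 4 concludes. Two proofs are deferred to the appendix.

## 2 Analysis: Nested Logit Model

There are $K\ge2$ firms, and we write $n=K-1$. Firm $k$ owns nest $k$, which has price sensitivity $b_k>0$ and dissimilarity index $\tau_k\in(0,1]$. Its product $j$ has quality $a_{jk}$, unit cost $c_{jk}$ and price $p_{jk}$. With $I_k=\log\sum_j e^{a_{jk}-b_kp_{jk}}$, the no-purchase share and the share of firm $k$ are
$$Q_0=\frac1{1+\sum_\ell e^{\tau_\ell I_\ell}},\qquad Q_k=Q_0\,e^{\tau_kI_k}.$$
The share $Q_k$ is divided among the firm's products in proportion to $e^{a_{jk}-b_kp_{jk}}$. The standard MNL model has one product per nest and $\tau_k=1$.

Define the *aggregate price sensitivity*, the *sensitivity ratio* and the *cost-adjusted aggregate quality* by
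$$\beta_k=b_k\tau_k,\qquad \kappa=\frac{\max_k\beta_k}{\min_k\beta_k},\qquad A_k=e^{-1}\Big[\sum_j e^{a_{jk}-b_kc_{jk}}\Big]^{\tau_k}.$$
If firm $k$ adds the mark-up $m_k/\beta_k$ to the cost of each of its products, then its share and its profit satisfy
$$Q_k=Q_0A_ke^{1-m_k},\qquad \Gamma_k=m_kQ_k/\beta_k. \tag{1}$$

Let $w_k>0$ solve $w_ke^{w_k}=A_k$, so that $w_k$ is the value of the Lambert W function at $A_k$. Let $D=1+\sum_kw_k$. We use the following characterizations, which are Theorems 2, 3 and 4 of Li and Huh (2011).

*Monopoly.* The maximum total profit $\Gamma^*$ is the unique solution $\rho$ of
$$\rho=\sum_k A_ke^{-\beta_k\rho}/\beta_k. \tag{2}$$

*Quantity competition.* The equilibrium has $m_k=1+w_k$ and $Q_k=w_k/D$. Hence firm $k$ earns
$$\Gamma^C_k=\frac{w_k(1+w_k)}{\beta_kD}. \tag{3}$$

*Price competition.* The equilibrium shares $s_0,s_1,\dots,s_K$ are the unique positive numbers with sum one such that $s_ke^{x_k}=A_ks_0$ for $k\ge1$, where $x_k=s_k/(1-s_k)$. The equilibrium has $m_k=1/(1-s_k)=1+x_k$. Hence firm $k$ earns
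$$\Gamma^B_k=x_k/\beta_k. \tag{4}$$

We write $\Gamma^C=\sum_k\Gamma^C_k$ and $\Gamma^B=\sum_k\Gamma^B_k$. Sums over firms never include the index $0$. Any positive values $(w_k,\beta_k)$ are realized by a standard MNL market with zero costs, by taking $b_k=\beta_k$ and $a_k=1+w_k+\log w_k$.

To relate the two equilibria, define
$$d_k=w_k-x_k,\qquad r_k=\frac{s_k}{s_0},\qquad R_k=\sum_{\ell\ne k}r_\ell,\qquad S_k=\sum_{\ell\ne k}w_\ell .$$
Here $d_k/\beta_k$ is the amount by which firm $k$'s Cournot prices exceed its Bertrand prices. Since $1-s_k=s_0(1+R_k)$,
$$r_k=A_ke^{-x_k}=w_ke^{d_k}=x_k(1+R_k),\qquad (1+x_k)s_0=\frac1{1+R_k}. \tag{5}$$
In particular $x_ke^{x_k}<A_k$, so $0<d_k<w_k$. We also have
$$e^{d_k}<1+R_k\qquad\text{and}\qquad e^{d_k}<1+r_k. \tag{6}$$
The first inequality follows from (5) and $x_k<w_k$. The second follows from $e^{d_k}-1\le d_ke^{d_k}<w_ke^{d_k}$. Finally, (3), (4) and $D=1+w_k+S_k$ give
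$$\beta_kD\,(\Gamma^B_k-\Gamma^C_k)=x_kS_k-d_k(1+w_k). \tag{7}$$

The known price ranking gives the sign of $d_k$. By (7), a profit comparison requires its size relative to $S_k$, the combined strength of the rivals. The next lemma supplies this. Let
$$g(d)=d-1+e^{-d},$$
which is positive and increasing for $d>0$.

**Lemma 1.** *For every firm $k$,*
$$\text{(a)}\quad S_k<\frac{d_k}{x_k}+\sum_{\ell\ne k}\min\{d_\ell,d_k\},\qquad\qquad \text{(b)}\quad S_k<\frac{d_k(1+w_k)}{x_k}+(K-2)\,g(d_k).$$

The proof is in the appendix.

### 2.1 Profit Loss from Decentralization

We first compare the losses under the two forms of competition. The bound depends only on the number of firms.

**Theorem 1.** *In the Nested Logit model, $\Gamma^B<\Gamma^*$ and*
$$\Gamma^*-\Gamma^C<(K-1)\,(\Gamma^*-\Gamma^B).$$

*Proof.* Let $\delta=\max_kd_k$. By (7) and Lemma 1(b),
$$\Gamma^B_k-\Gamma^C_k<(K-2)\,\frac{g(d_k)}{D}\,\Gamma^B_k .$$
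Summing over $k$ gives
$$\Gamma^B-\Gamma^C<(K-2)\,\frac{g(\delta)}{D}\,\Gamma^B. \tag{8}$$

We next show that a monopolist can improve on $\Gamma^B$ by at least $g(\delta)\Gamma^B/D$. Start from the Bertrand values $m_k=1+x_k$ and raise each of them by $\delta$. By (1), every firm's share is divided by $1+s_0(e^\delta-1)$. By (5), the profit of firm $k$ is therefore multiplied by
$$F_k=\frac{m_k+\delta}{m_k\,[1+s_0(e^\delta-1)]}=\frac{m_k+\delta}{m_k+(e^\delta-1)/(1+R_k)} .$$

Since $r_\ell\le R_k$ for $\ell\ne k$, the two inequalities in (6) give $e^\delta<1+R_k$. Also, $m_k+\delta\le 1+\sum_\ell(x_\ell+d_\ell)=D$. Thus
$$F_k\ \ge\ \frac{m_k+\delta}{m_k+1-e^{-\delta}}\ =\ 1+\frac{g(\delta)}{m_k+1-e^{-\delta}}\ \ge\ 1+\frac{g(\delta)}D .$$
It follows that $\Gamma^*-\Gamma^B\ge g(\delta)\Gamma^B/D>0$. Together with (8), this yields $\Gamma^B-\Gamma^C<(K-2)(\Gamma^*-\Gamma^B)$. Adding $\Gamma^*-\Gamma^B$ to both sides completes the proof. □

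### 2.2 Comparison of the Two Equilibrium Profits

Let $\gamma=\gamma(K,\kappa)$ be the unique root in $[1,\infty)$ of
$$(\gamma-1)\Big(1+\frac\gamma\kappa\Big)=\frac{(K-2)^2}{4(K-1)} .$$
It equals $K/(2\sqrt{K-1})$ at $\kappa=1$ and tends to $K^2/(4(K-1))$ as $\kappa\to\infty$. Expanding both sides shows that, for every real $t$,
$$\gamma\Big(1+\frac{nt^2}\kappa\Big)-(1-t)(1+nt)=n\Big(1+\frac\gamma\kappa\Big)(t-t^*)^2,\quad\text{where}\quad t^*=\frac{n-1}{2n(1+\gamma/\kappa)}\in\big[0,\tfrac12\big). \tag{9}$$

**Theorem 2.** *In the Nested Logit model,*
$$\Gamma^B_k<\frac{K^2}{4(K-1)}\,\Gamma^C_k\quad\text{for every firm }k,\qquad\text{and}\qquad \Gamma^B<\gamma(K,\kappa)\,\Gamma^C .$$

*Proof.* Fix $k$, and put
$$\mu_k=1+w_k,\qquad T=\sum_{\ell\ne k}\min\{d_\ell,d_k\},\qquad t=\frac{T}{n\mu_k}.$$
Since $T\le nd_k$, we have $1+x_k=\mu_k-d_k\le\mu_k(1-t)$. Lemma 1(a) and the identity $x_k=s_k(1+x_k)$ then give
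$$x_kD=x_k(\mu_k+S_k)<d_k+s_k(1+x_k)(\mu_k+T)\le d_k+s_k\mu_k^2(1-t)(1+nt). \tag{10}$$
The same identity gives $s_k\mu_k^2=x_k(1+x_k)+2x_kd_k+s_kd_k^2$, and therefore
$$w_k(1+w_k)=d_k+s_k\mu_k^2+(1-s_k)d_k^2. \tag{11}$$

The maximum of $(1-t)(1+nt)$ over $t$ is $K^2/(4n)$, which is at least one. Hence (10) and (11) imply $x_kD<\frac{K^2}{4n}w_k(1+w_k)$. This is the first claim.

For the second claim, the Cauchy–Schwarz inequality gives $n\mu_k^2t^2=T^2/n\le\sum_{\ell\ne k}d_\ell^2$. By (9) and (10),
$$x_kD<\gamma\Big[d_k+s_k\mu_k^2+\frac{s_k}\kappa\sum_{\ell\ne k}d_\ell^2\Big].$$
Divide by $\beta_k$ and sum over $k$. Because $\kappa\beta_k\ge\beta_\ell$ and $\sum_{k\ne\ell}s_k\le1-s_\ell$, the last terms satisfy
$$\sum_k\frac{s_k}{\kappa\beta_k}\sum_{\ell\ne k}d_\ell^2\ \le\ \sum_\ell\frac{(1-s_\ell)d_\ell^2}{\beta_\ell}.$$
Using (11), we obtain $D\Gamma^B<\gamma\sum_kw_k(1+w_k)/\beta_k=\gamma D\Gamma^C$. □

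For $K=2$ the constants equal one, so the ranking asserted by Li and Huh (2011) holds firm by firm.

**Corollary 1.** *In the Nested Logit model with two firms, each firm earns strictly more under quantity competition than under price competition.*

This holds however asymmetric the two firms are, in contrast to the linear duopoly of Zanchettin (2006).

### 2.3 Comparison to the Monopoly Solution

Quantity competition always retains a fraction of the monopoly profit that is independent of qualities and costs. Let
$$\alpha=\alpha(K,\kappa)=\frac{1+\sqrt{1+\kappa(K-1)}}2,\qquad\text{so that}\qquad \alpha(\alpha-1)=\frac{\kappa n}4 .$$

**Theorem 3.** *In the Nested Logit model, $\Gamma^*<\alpha(K,\kappa)\,\Gamma^C$.*

*Proof.* Put
$$y_k=\beta_k\Gamma^*,\qquad y=\min_ky_k,\qquad t_k=\frac{w_k}{y_k},\qquad \lambda_k=t_ke^{-y_k(1-t_k)}.$$
Equation (2) states that $\sum_k\lambda_k=1$. Thus $\lambda_k<1$, which forces $t_k<1$.

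Let $\varepsilon=(\alpha-1)/n=\kappa/(4\alpha)$, and define
$$G_k=y_kt_k(\alpha t_k-1)+\varepsilon y .$$
Since $t_k(\alpha t_k-1)\ge-1/(4\alpha)$ and $y_k\le\kappa y$, we have $G_k\ge0$. Therefore,
$$\begin{aligned}(\alpha t_k+G_k)\,e^{y_k(1-t_k)}&\ \ge\ \alpha t_k\,[1+y_k(1-t_k)]+G_k\\ &\ =\ \alpha t_k+(\alpha-1)y_kt_k+\varepsilon y\ \ge\ t_k(\alpha+K\varepsilon y).\end{aligned}$$
The last step uses $y_k\ge y$, $t_k<1$ and $\alpha-1+\varepsilon=K\varepsilon$. Dividing by the exponential and substituting for $t_k$ and $G_k$, we get
$$\alpha\,\frac{w_k(1+w_k)}{y_k}-w_k+\varepsilon y\ \ge\ \lambda_k(\alpha+K\varepsilon y).$$
On summing over $k$, the terms in $\varepsilon y$ cancel. By (3), what remains is $\alpha D\Gamma^C/\Gamma^*\ge\alpha+\sum_kw_k>D$. □

### 2.4 Tightness of the Bounds

A single family of markets shows that none of these constants can be lowered. For $L>0$ and $0<t\le\kappa$, let $\mathcal M(L,t)$ be the standard MNL market with zero costs and
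$$(w_1,\beta_1)=(L,1),\qquad (w_k,\beta_k)=(tL,\kappa)\quad\text{for }k=2,\dots,K .$$

**Lemma 2.** *In $\mathcal M(L,t)$, the following hold.*

*(a) $L<\Gamma^*<L+\log K$.*

*(b) As $L\to\infty$, $\ \Gamma^C_1/L\to1/(1+nt)$ and $\Gamma^C/L\to(1+nt^2/\kappa)/(1+nt)$.*

*(c) If $t\le1$, then $\Gamma^B>\Gamma^B_1>(1-t)L-\log(1+nL)$.*

*Proof.* With $\rho=\Gamma^*$, equation (2) reads
$$\rho=Le^{L-\rho}+n(t/\kappa)Le^{tL-\kappa\rho}.$$
Dropping the second term gives $\rho e^\rho>Le^L$, so $\rho>L$. Then $tL-\kappa\rho\le\kappa(L-\rho)\le L-\rho$. Hence $L<\rho\le KLe^{L-\rho}$, which proves (a).

Part (b) follows from (3).

For (c), equation (5) gives $R_1<nA_2=ntLe^{tL}$. By (6), $d_1<\log(1+R_1)<tL+\log(1+nL)$. The claim follows because $\Gamma^B_1=L-d_1$. □

**Theorem 4.** *Fix $K\ge2$ and $\kappa\ge1$. Over all Nested Logit markets with $K$ firms and sensitivity ratio $\kappa$,*
$$\sup\frac{\Gamma^*-\Gamma^C}{\Gamma^*-\Gamma^B}=K-1,\qquad \sup\frac{\Gamma^B}{\Gamma^C}=\gamma(K,\kappa),$$
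$$\sup\,\max_k\frac{\Gamma^B_k}{\Gamma^C_k}=\frac{K^2}{4(K-1)},\qquad \sup\frac{\Gamma^*}{\Gamma^C}=\alpha(K,\kappa).$$
*The suprema are the same over standard MNL markets with zero costs, and none is attained.*

*Proof.* Theorems 1–3 give strict upper bounds. For the lower bounds, fix $t\in(0,1)$ and let $L\to\infty$ in $\mathcal M(L,t)$. By Lemma 2, the lower limits of the first three ratios are at least
$$\frac{n(1-t/\kappa)}{1+nt},\qquad \frac{(1-t)(1+nt)}{1+nt^2/\kappa},\qquad (1-t)(1+nt),$$
respectively. The first expression tends to $n$ as $t\downarrow0$. By (9), the second tends to $\gamma$ as $t\downarrow t^*$. The third tends to $K^2/(4n)$ as $t\downarrow(n-1)/(2n)$.

For the fourth ratio, take $t=\kappa/(2\alpha)<\kappa$. Then $nt=2(\alpha-1)$ and $nt^2/\kappa=(\alpha-1)/\alpha$. By Lemma 2(a) and (b),
$$\frac{\Gamma^*}{\Gamma^C}\ \to\ \frac{1+nt}{1+nt^2/\kappa}=\alpha. \qquad\square$$

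Lemma 2 also explains the factor $K-1$. Suppose that $t$ is small. Under quantity competition, each rival takes a share of about $t$ from the leader, so the loss is about $(K-1)tL$. Under price competition, a single price cut of about $tL$ displaces all the rivals together.

No finite bounds exist in the opposite direction, even for identical firms. Take $\kappa=t=1$. Then $s_k<1/K$, so $\Gamma^B<K/(K-1)$, whereas $L<\Gamma^C\le\Gamma^*<L+\log K$. As $L$ grows, the Cournot loss stays below $\log K$, while the Bertrand loss and the ratios $\Gamma^C/\Gamma^B$ and $\Gamma^*/\Gamma^B$ diverge. This plateau in Bertrand profit is the effect that Li and Huh (2011) observed numerically.

## 3 Applications

### 3.1 Decentralized Business Units: Make-To-Stock and Make-To-Order

Following Friedman (1988) and Farahat and Perakis (2008), Li and Huh (2011) associate quantity competition with business units that make to stock, and price competition with units that make to order. They infer that coordination matters most in the make-to-order case. Corollary 1 confirms this advice for two units. The following example, which can be checked by hand, shows that it fails for three.

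Take the standard MNL model with $b_1=b_2=b_3=1$ and $(w_1,w_2,w_3)=(60,3,3)$. By (3),
$$\Gamma^C=\frac{60\cdot61+2\cdot3\cdot4}{67}=\frac{3684}{67}<55 .$$
By (5) and (6), $e^{d_1}<1+6e^3<e^5$. Hence $\Gamma^B_1=60-d_1>55$. The first unit alone earns more under price competition than all three units earn under quantity competition.

With many units, the reversal can involve nearly the entire profit.

**Corollary 2.** *For every $K\ge2$ and $\epsilon>0$, there is a standard MNL market with $K$ firms and identical price sensitivities in which*
$$\frac{\Gamma^B}{\Gamma^*}>1-\frac1{1+\sqrt K}-\epsilon\qquad\text{and}\qquad\frac{\Gamma^C}{\Gamma^*}<\frac2{1+\sqrt K}+\epsilon .$$

*Proof.* Apply Lemma 2 with $\kappa=1$, $t=1/(1+\sqrt K)$ and $L$ large. □

### 3.2 A Test Based on Market Shares

The preceding examples use very high qualities. The next result shows that a reversal of total profits is impossible when enough customers buy nothing. It uses only the Bertrand shares and the sensitivity ratio.

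**Theorem 5.** *(a) In the Nested Logit model, suppose that $s_k\le(2/\kappa)\,s_0$ for every firm $k$. Then $\Gamma^B<\Gamma^C$. In particular, $\Gamma^B<\Gamma^C$ whenever $s_0\ge\kappa/(\kappa+2)$.*

*(b) For every $\kappa\ge1$ and $z>2/\kappa$, there is a standard MNL market, with sensitivity ratio $\kappa$ and sufficiently many firms, in which $\sum_ks_k<z\,s_0$ and $\Gamma^B>\Gamma^C$.*

The proof is in the appendix. By part (b), neither $2/\kappa$ nor $\kappa/(\kappa+2)$ can be improved without reference to $K$. With identical aggregate sensitivities, quantity competition is the more profitable regime whenever at least one third of the customers buy nothing at the Bertrand prices. Reversals occur at no-purchase shares arbitrarily close to one third.

## 4 Concluding Remarks

In the Nested Logit model with one nest per firm, the ranking of Cournot and Bertrand prices extends to profits in all $K$-firm markets exactly when $K=2$. For larger $K$, we have found the best constants that replace this ranking, and a sharp market share condition that restores it for total profit. Each form of competition has its own bad case. Price competition performs poorly when strong firms are evenly matched, and quantity competition performs poorly when a strong firm faces many weaker ones.

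Our proofs use the fact that each firm is summarized by two numbers, $A_k$ and $\beta_k$. They do not cover firms that share a nest, or price sensitivities that differ within a nest as in Gallego and Wang (2014). We leave open whether the factor $K-1$ survives in those models.

## Appendix

### Proof of Lemma 1

Fix $k$, and write $x,w,d,r,R$ for $x_k,w_k,d_k,r_k,R_k$. Put
$$u=\frac dx,\qquad \eta=1-e^{-d}\in(0,1),\qquad \theta_\ell=\frac{r_\ell}R\quad(\ell\ne k).$$
Then $g(d)=d-\eta$ and $\sum_{\ell\ne k}\theta_\ell=1$. We first derive two facts about each rival $\ell$.

By (5), $xR=r-x=(x+d)e^d-x$, so $Re^{-d}=u+\eta$. Since $w_\ell=r_\ell e^{-d_\ell}$,
$$w_\ell=\theta_\ell\,(u+\eta)\,e^{d-d_\ell}. \tag{12}$$

Next, $(1-d)e^d<1$ implies $(1-d)r<w=x+d$. This rearranges to $xR=r-x<d(1+r)$. Since $R_\ell\ge r$,
$$x_\ell=\frac{r_\ell}{1+R_\ell}\le\frac{\theta_\ell R}{1+r}<\theta_\ell u .$$
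Consequently,
$$w_\ell<\theta_\ell u+d_\ell. \tag{13}$$

*Part (a).* If $d_\ell>d$, then (12) gives $w_\ell<\theta_\ell u+\eta<\theta_\ell u+d$. Together with (13), this shows that $w_\ell<\theta_\ell u+\min\{d_\ell,d\}$ in all cases. Summing over $\ell\ne k$ proves (a).

*Part (b).* Note that $d(1+w)/x=u(1+d)+d$ and $\sum_{\ell\ne k}(1-\theta_\ell)=K-2$. It therefore suffices to show, for each rival $\ell$ and with $\theta=\theta_\ell$, that
$$w_\ell<\theta u(1+d)+\theta d+(1-\theta)g(d). \tag{14}$$

If $d_\ell\le\theta d+(1-\theta)g(d)$, then (14) follows from (13). Otherwise $d-d_\ell<(1-\theta)\eta$, and (12) gives
$$w_\ell<\theta u\,e^{\eta}+\theta\eta\,e^{(1-\theta)\eta}. \tag{15}$$

For the first term of (15), we have $1-e^{-d}\le\log(1+d)$, because both sides vanish at $d=0$ and their derivatives satisfy $e^{-d}\le1/(1+d)$. Hence $\theta ue^\eta\le\theta u(1+d)$.

For the second term, we use $e^v\le1+2v$ on $[0,1]$ and $d=-\log(1-\eta)\ge\eta+\eta^2/2$. These give
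$$\theta\eta\,e^{(1-\theta)\eta}\ \le\ \theta\eta+2\theta(1-\theta)\eta^2\ \le\ \theta\eta+\frac{\eta^2}2\ \le\ \theta\eta+g(d)\ =\ \theta d+(1-\theta)g(d).$$
Adding the two bounds proves (14). □

### Proof of Theorem 5

We start with an exact formula for the profit difference. Let
$$\Delta_k=r_k-w_k=w_k(e^{d_k}-1)>0,\qquad \varphi(d)=1-\frac d{e^d-1}\in(0,1).$$
By (5), $x_kR_k=r_k-x_k=\Delta_k+d_k$. Also, $S_k=R_k-\sum_{\ell\ne k}\Delta_\ell$. The right side of (7) therefore equals
$$\Delta_k-w_kd_k-x_k\sum_{\ell\ne k}\Delta_\ell\ =\ \Delta_k\varphi(d_k)-x_k\sum_{\ell\ne k}\Delta_\ell .$$
Dividing by $\beta_k$, summing over $k$ and exchanging the order of summation, we obtain
$$D\,(\Gamma^B-\Gamma^C)=\sum_k\Delta_k\Big[\frac{\varphi(d_k)}{\beta_k}-\sum_{\ell\ne k}\frac{x_\ell}{\beta_\ell}\Big]. \tag{16}$$

*Part (a).* Since $\beta_\ell\le\kappa\beta_k$, it suffices to show that $\sum_{\ell\ne k}x_\ell>\kappa\varphi(d_k)$ for every $k$. Using $x_\ell>s_\ell$ and (5),
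$$r_k\sum_{\ell\ne k}x_\ell\ >\ r_ks_0R_k\ =\ \frac{x_kR_k}{1+x_k}\ =\ \frac{x_k(e^{d_k}-1)+d_ke^{d_k}}{1+x_k}\ \ge\ d_k .$$
The hypothesis states that $r_k\le2/\kappa$, so $\sum_{\ell\ne k}x_\ell>\kappa d_k/2$. Finally, $\varphi(d)\le d/2$ because
$$\frac d{e^d-1}+\frac d2=\frac d2\coth\frac d2\ge1 .$$
This proves the first statement. If $s_0\ge\kappa/(\kappa+2)$, then $s_k\le1-s_0\le(2/\kappa)s_0$, which gives the second.

*Part (b).* We specify the market through its Bertrand shares. Any positive numbers $r_1,\dots,r_K$ determine $s_0=1/(1+\sum_kr_k)$ and $s_k=r_ks_0$. These are the equilibrium shares of the market with $A_k=r_ke^{x_k}$, where $x_k=r_k/(1+R_k)$.

Fix $r\in(2/\kappa,z)$. For $R>0$, set
$$(r_1,\beta_1)=(r,1),\qquad (r_k,\beta_k)=(R/n,\kappa)\quad\text{for }k=2,\dots,n+1 .$$
The quantities $x_1=r/(1+R)$, $w_1$, $d_1$ and $\Delta_1$ do not depend on $n$.

By (6), $\Delta_k<w_kr_k<r_k^2$, so $\sum_{k\ge2}\Delta_k<R^2/n$. Each bracket in (16) is at most $1+r+R$ in absolute value, since $x_\ell<r_\ell$ and $\beta_\ell\ge1$. Moreover, $\sum_{k\ge2}x_k=R/(1+r+R-R/n)$. Therefore,
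$$\lim_{n\to\infty}D\,(\Gamma^B-\Gamma^C)=\Delta_1\Big[\varphi(d_1)-\frac{R}{\kappa(1+r+R)}\Big]. \tag{17}$$

By (5), $d_1$ solves $\big(\frac r{1+R}+d_1\big)e^{d_1}=r$. Implicit differentiation at $(R,d_1)=(0,0)$ gives $d_1=\frac{r}{1+r}R+O(R^2)$. Since $\varphi(d)=d/2+O(d^2)$, the bracket in (17) equals
$$\frac R{1+r}\Big(\frac r2-\frac1\kappa\Big)+O(R^2).$$
Choose $R$ small enough that this is positive and $r+R<z$. Then, for all sufficiently large $n$, we have $\Gamma^B>\Gamma^C$ and $\sum_ks_k=(r+R)s_0<z\,s_0$. □
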